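\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\AX}{\mathcal{A}^{X}}
\newcommand{\reach}{\operatorname{reach}}
\newcommand{\bad}{\operatorname{bad}}

\title{Computing Thiele Rules beyond Interval Elections:\\ A Dichotomy for Geodesic Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a spatial approval election, voters and candidates are balls in a metric space, and a voter approves the candidates whose balls meet her own. Avramidis, Lassota, Schmidt-Kraepelin, and Vetta recently showed that all \emph{Thiele rules}, including \emph{Proportional Approval Voting} (PAV), are computable in polynomial time when the space is the real line. We determine the geodesic spaces to which this result extends. PAV is computable in polynomial time if the space is an interval or a circle, and it is NP-hard on \emph{every} other geodesic space. Hardness holds if all voters are points, and also if all candidates are points. On a star with three legs, it holds even if approval means being within one common distance.

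Assuming the Exponential Time Hypothesis, intervals and circles are also the only tractable geodesic spaces for every Thiele rule whose weights are not eventually constant. This condition on the weights is optimal, since all remaining Thiele rules are computable in polynomial time on trees.
\end{abstract}

\section{Introduction}

In an approval-based committee election, each voter names the candidates she finds acceptable, and $k$ candidates must be chosen \citep{LS23}. A \emph{Thiele rule} \citep{Thiele} gives each voter a score that is a concave function of her number of representatives, and maximizes the total score. Examples are the \emph{Chamberlin--Courant} rule (CC) and \emph{proportional approval voting} (PAV), which has strong proportionality guarantees \citep{Aziz17}. Both are NP-hard to compute \citep{Aziz15,SFL16}.

Spatial preferences offer a way around this hardness. Suppose that voters and candidates are balls in a metric space $X$, and that approval means intersection. For $X=\mathbb R$ this is the \emph{voter-candidate interval} (VCI) domain. It specializes to the \emph{candidate interval} (CI) domain if the candidates are points, and to the \emph{voter interval} (VI) domain if the voters are points. Elkind and Lackner \citep{EL15} conjectured that PAV is hard on both. Peters \citep{Peters18} gave a polynomial-time algorithm for CI. The VI case was solved independently by Manurangsi and Sornat \citep{MS26} and by Avramidis, Lassota, Schmidt-Kraepelin, and Vetta \citep{ALSV26}. The algorithm of the latter covers all VCI elections, and even the larger \emph{linearly consistent} (LC) domain \citep{PS22}.

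Avramidis et al.\ ask which other domains are tractable. They prove hardness when intervals are replaced by arbitrary subtrees of an arbitrary tree. However, every approval matrix has such a representation: take a star with one leaf per candidate, and give each voter the centre and the leaves she approves. Their lower bound therefore leaves open how far the geometry of the line can be relaxed. Can the axis have a single branch point? Is there any other space on which PAV is easy? We answer these questions for all geodesic spaces. This class includes all connected networks, normed spaces, and complete connected Riemannian manifolds.

\paragraph{Our Contribution.}
Our main result, stated in Section~\ref{sec:main}, is that PAV is computable in polynomial time if $X$ is an interval or a circle, and NP-hard on every other geodesic space $X$. The positive part is a short adaptation of known algorithms. For the negative part, we show that every other geodesic space contains a configuration that we call a \emph{fork}, and we give two reductions that work on any fork.

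Section~\ref{sec:voters} treats the analogue of VI, in which voters are points. If $X$ contains an isometric copy of a star with three legs, this reduction works even when approval means being within one common distance.

Section~\ref{sec:candidates} treats the analogue of CI, in which candidates are points. Assuming the Exponential Time Hypothesis (ETH), we exclude a polynomial-time algorithm on any space with a fork for every Thiele rule whose weights are not eventually constant, however rarely or slowly they decrease. For PAV, the same reduction shows that under ETH the exponent $k$ of exhaustive search is optimal up to a constant factor.

Finally, Section~\ref{sec:trees} shows that rules with eventually constant weights are tractable on all trees. Under ETH, this classifies all Thiele rules on all trees. In particular, the hardness of PAV that Elkind and Lackner expected on the line appears with one branch point, while CC and all truncations of PAV stay easy.

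\paragraph{Further Related Work.}
The closest lower bound is due to Godziszewski et al.\ \citep{GBSF21}, who proved that CC and PAV, among other rules, are NP-hard in the Euclidean plane. Yang \citep{Yang19} proved hardness for several domains defined by subtrees and paths of trees. Unless $\mathrm P=\mathrm{NP}$, no reduction that also applies to CC can give our main result, because CC is easy for balls in trees \citep{Tamir83,BL86}. On the positive side, Peters and Lackner \citep{PL20} handle ballots that are arcs of a circle of candidates, and Lassota and Sornat \citep{LS26} handle candidates with at most two supporters. Our algorithm for trees adapts a decomposition developed for $\beta$-acyclic formulas \citep{BCM15,Capelli17}, which has also been used for optimization under cardinality constraints \citep{CDD24}.

\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$. An election $(A,k)$ consists of an $n\times m$ approval matrix $A$ and a committee size $k$. The \emph{ballot} of voter $i$ is $C_i=\{c\mid A[i][c]=1\}$, and the set of supporters of candidate $c$ is $N_c$. The matrix is \emph{domination-free} if no set $N_c$ is a proper subset of another. For a statement $P$, we write $\mathbf 1[P]$ for its indicator.

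\paragraph{Restricted Domains.}
A \emph{geodesic} in a metric space $(X,d)$ is an isometric image of a compact real interval. A nonempty space is \emph{geodesic} if any two of its points are the ends of a geodesic. Intervals may be unbounded, and circles carry the arc-length metric. A \emph{tree} is the space obtained from a finite tree by making each edge a segment of positive length. A \emph{tripod} is a tree with one centre and three legs.

The class $\AX$ contains the matrices for which every voter or candidate $a$ can be given a position $p_a\in X$ and a radius $r_a\ge0$ such that
\[
A[i][c]=1\quad\Longleftrightarrow\quad d(p_i,p_c)\le r_i+r_c .
\]
In a geodesic space, this says that the two closed balls meet. We speak of \emph{point voters} or \emph{point candidates} if the respective radii are all zero. The matrix is \emph{uniform} if, for some $\rho$ that may depend on the matrix, approval is equivalent to $d(p_i,p_c)\le\rho$. Uniform matrices have representations with point voters and with point candidates. Rescaling $d$ changes none of these classes. The space $X$ is fixed, and algorithms receive only $(A,k)$.

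\paragraph{Thiele Rules.}
A Thiele rule is given by a fixed sequence $w$ of rationals $1=w_1\ge w_2\ge\dots\ge0$. Put $f(u)=w_1+\dots+w_u$. The \emph{score} of a committee $W$ is $\sum_i f(|C_i\cap W|)$, and the problem \emph{$w$-Thiele} asks for a committee of size $k$ with maximum score. NP-hardness refers to deciding whether a given score can be reached.

Let $\delta_t=w_t-w_{t+1}$. We call $t$ a \emph{drop} if $\delta_t>0$. Thus $w$ is eventually constant if and only if it has finitely many drops. We call $w$ \emph{polynomially decreasing} if $w_t$ is computable in time polynomial in $t$ and $\delta_t\ge1/\mathrm{poly}(t)$. PAV, with $w_t=1/t$, is polynomially decreasing. CC, with $w=(1,0,0,\dots)$, is eventually constant.

Our reductions first build \emph{weighted} elections, in which ballots have nonnegative rational multiplicities. The next lemma turns these into ordinary elections.

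\begin{lemma}\label{lem:round}
Consider a weighted election with $p$ ballots in which every committee has score at least $\theta$ or at most $\theta-g$, where $g>0$. Let $K>pk/g$, and replace each ballot of multiplicity $\mu$ by $\lceil K\mu\rceil$ voters. Then a committee has new score at least $K\theta$ if and only if it has old score at least $\theta$.
\end{lemma}
\begin{proof}
The new score exceeds $K$ times the old score by an amount in $[0,pk]$.
\end{proof}

\section{A Dichotomy for Geodesic Spaces}\label{sec:main}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $X$ be a geodesic space, and let $w$ be polynomially decreasing, for example PAV. If $X$ is isometric to an interval or a circle, then $w$-Thiele is solvable in polynomial time on $\AX$. Otherwise it is NP-hard on $\AX$, both with point voters and with point candidates.
\end{theorem}

In this section we prove the positive part and the geometric lemmas. The negative part then follows from Lemma~\ref{lem:fork} and Theorems~\ref{thm:voters} and~\ref{thm:candidates}.

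\paragraph{Intervals and Circles.}
The standard linear program maximizes $\sum_{i,\ell}w^i_\ell y^i_\ell$ over variables in $[0,1]$, subject to $\sum_cx_c=k$ and $\sum_{c\in C_i}x_c=\sum_{\ell\le k}y^i_\ell$ for all $i$. Here each voter may have her own nonnegative, nonincreasing weights $w^i$. We use the following fact, which is established in the proof of \citep[Theorem~2]{ALSV26}. From any instance, one can compute in polynomial time a set $W_1$ of candidates and a residual instance whose matrix $A'$ is a domination-free column submatrix of $A$. If the residual linear program has an integral optimal solution, then this solution together with $W_1$ is a winning committee.

\begin{proposition}\label{prop:circle}
If $X$ is an interval or a circle, then every Thiele rule is computable in polynomial time on $\AX$.
\end{proposition}
\begin{proof}
For an interval this is \citep[Theorem~2]{ALSV26}. On a circle, balls are arcs. Give candidates of $A'$ with equal supporter sets the same arc. As $A'$ is domination-free, no candidate's arc then properly contains another. Order the candidates cyclically by the starting points of their arcs.

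The candidates that a voter does not approve are those whose arcs lie in the complement $J$ of her arc. If an arc starts in $J$ between the starting points of two such arcs, then it lies in $J$ as well, since otherwise it would contain the later one. So every ballot is cyclically consecutive. Following \citep{PL20}, subtract the cardinality constraint from the constraint of each ballot that wraps around. In the $x$-variables, every row is now an interval up to sign, and every $y$-column is a signed unit vector. This matrix is totally unimodular, so the extreme points of the residual program are integral.
\end{proof}

\paragraph{Forks.}
A \emph{fork} consists of three geodesics $\gamma_1,\gamma_2,\gamma_3\colon[0,r]\to X$ with $r>0$ and a common starting point, such that
\begin{equation}\label{eq:fork}
d(\gamma_j(\eta),\gamma_{j'}(s))\ge s\qquad\text{for all }j\in\{1,2\},\ j'\in[3]\setminus\{j\},\text{ and }\eta,s\in[0,r].
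\end{equation}
We call the $\gamma_j$ \emph{arms}, and say that $\gamma_j(s)$ has \emph{depth} $s$. A tripod is a fork, and so is the letter T in the Euclidean plane. By rescaling, we may always assume that the arms are as long as we need.

\begin{lemma}\label{lem:fork}
A geodesic space without a fork is isometric to an interval or a circle.
\end{lemma}
\begin{proof}
We first show that every interior point $p$ of a geodesic $G$ has a neighbourhood in $X$ that is contained in $G$. Otherwise, take $z\notin G$ such that $d(z,p)$ is less than half the distance from $p$ to either end of $G$. A point $o\in G$ nearest to $z$ is then not an end. Let $\gamma_1,\gamma_2$ be the two directions of $G$ from $o$, and let $\gamma_3$ be a geodesic from $o$ to $z$. Every $y\in G$ satisfies
\[
d(y,\gamma_3(s))\ge d(y,z)-(d(o,z)-s)\ge s .
\]
Cutting the three geodesics to a common length gives a fork, a contradiction. It follows that a path from the interior of $G$ to a point outside $G$ passes through an end of $G$.

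Menger \citep{Menger28} proved that a metric space with at least five points embeds isometrically in $\mathbb R$ if all its three-point subsets do. Since $X$ is connected, it is therefore an interval unless it has three points $a,b,c$ none of which lies on a geodesic between the other two. Given such points, choose geodesics $ab$, $bc$, and $ca$. Any two of them meet only in their common end. Indeed, a point $p\ne a$ on both $ab$ and $ac$ would be interior to $ab$, and the part of $ac$ from $p$ to $c$ would leave $ab$ while avoiding $a$ and $b$. So the three geodesics form a simple closed curve $Z$.

Take $u\in ab$ and $v\in ac$ at a small distance $\varepsilon$ from $a$. A geodesic from $u$ to $v$ passes through $a$ or $b$, and it is too short to reach $b$. Hence $d(u,v)=2\varepsilon$, and $a$ is interior to a geodesic contained in $Z$. The same holds for $b$ and $c$. Thus $Z$ is both open and compact, so $Z=X$. A geodesic between two points of $Z$ is one of the two arcs between them, and the other arc is at least as long. Therefore $X$ is a circle.
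\end{proof}

Condition~\eqref{eq:fork} does not determine the distances between the arms. We compensate for this by using depths that form geometric sequences.

\begin{lemma}\label{lem:balls}
Every fork has the following balls.
\begin{enumerate}
\item[(a)] Let $I$ be a segment of an arm, of length less than $2a$, whose points have depth at least $a$. Then some ball contains $I$ and no other point of the fork of depth at least $a$.
\item[(b)] Let $j\in\{1,2\}$, let $b\ge2$, and let $s$ be a positive integer. There is a ball $D(j,b,s)$ that contains exactly the points of arm $j$ of depth at most $b+4^{-s}$. On the other two arms, it contains all points of depth at most $b-3\cdot4^{-s}$ and none of depth at least $b-3\cdot4^{-s-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), centre the ball at the midpoint of $I$ and let its radius be half the length of $I$. By~\eqref{eq:fork}, points of depth at least $a$ on different arms are at distance at least $a$.

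For (b), take centre $\gamma_j(2\cdot4^{-s})$ and radius $b-4^{-s}$. The statement about arm $j$ is immediate. A point of depth $x$ on another arm is at distance between $x$ and $x+2\cdot4^{-s}$ from the centre, and $b-3\cdot4^{-s-1}>b-4^{-s}$.
\end{proof}

\section{Winner Determination is Hard with Point Voters}\label{sec:voters}

\begin{theorem}\label{thm:voters}
Let $w$ be polynomially decreasing. If $X$ contains a fork, then $w$-Thiele is NP-hard on $\AX$ with point voters. If $X$ contains an isometric copy of a tripod, then it is NP-hard even for uniform matrices.
\end{theorem}

The idea is to place a set $E$ of candidates near the centre of the fork. Each arm sees $E$ in some linear order and can impose quotas on a non-crossing partition of that order. The first two arms see opposite orders. The third sees the order folded in the middle, and this is the source of the hardness.

\paragraph{Folded Systems.}
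A partition of an ordered set into blocks $B_0,\dots,B_L$ is \emph{non-crossing} if each $B_\ell$ is consecutive within $B_\ell\cup\dots\cup B_L$. A \emph{folded system} consists of a set $E$ of $M$ elements, split into a left and a right half, and three linear orders such that
\begin{itemize}
\item $<_1$ puts the left half first, and $<_2$ is its reverse;
\item $<_3$ agrees with $<_1$ on the left half and with $<_2$ on the right half.
\end{itemize}
For each order, it also specifies a non-crossing partition into blocks of size at most three. Each block $B$ has an integer \emph{quota} between $0$ and $|B|$, and the quotas of each partition sum to $M/2$. A \emph{solution} is a set $Z\subseteq E$ that contains exactly the quota of every block.

\begin{lemma}\label{lem:folded}
It is NP-hard to decide whether a folded system has a solution.
\end{lemma}
\begin{proof}
We reduce from positive one-in-three satisfiability \citep{Schaefer78}. We are given $\nu$ Boolean variables and $T-1$ triples of distinct variables, and exactly one variable of each triple must be true.

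Let $E=[2T]\times[4\nu]$. We call $\{r\}\times[4\nu]$ \emph{row} $r$, and the second coordinate the \emph{index}. The first $T$ rows form the left half. The order $<_1$ lists the rows in turn, odd rows by increasing index and even rows by decreasing index. The first partition consists of the pairs $\{(r,p),(r+1,p)\}$ with $r$ odd. The second consists of those with $r$ even, where row $2T+1$ means row $1$. All quotas are $1$. The pairs between two rows are nested, so both partitions are non-crossing; in the second, list the pairs between rows $2T$ and $1$ last. These quotas say exactly that the indicator of $Z$ equals some vector $e$ on all odd rows and $\mathbf 1-e$ on all even rows.

Read left rows according to $<_1$ and right rows according to $<_2$. Then rows $r$ and $2T+1-r$ list their indices in the same order. The order $<_3$ lists these $T$ pairs of rows one after another, for $r=1,\dots,T$. We are free to choose how the two rows of each pair are interleaved.

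The pair $r=1$ defines the variables. Assign four consecutive indices to each variable, and let $a_1,\dots,a_4$ and $a'_1,\dots,a'_4$ be the corresponding elements of rows $1$ and $2T$. List them as $a_1a_2a_3a_4a'_1a'_2a'_3a'_4$, one variable after another. Use the blocks
\[
\{a_3,a_4\},\quad\{a'_1,a'_2\},\quad\{a_2,a'_3\},\quad\{a_1,a'_4\}
\]
with quota $1$. They are non-crossing, and they say exactly that $e$ has the form $(z,\bar z,\bar z,z)$ on these four indices, where $\bar z=1-z$. We take $z$ as the value of the variable. Every row now splits into consecutive \emph{couples} with complementary values. For each variable $z$, every row contains a couple that reads $(z,\bar z)$ and a couple that reads $(\bar z,z)$.

Each remaining pair of rows tests one triple $\{x,y,z\}$, named so that $y$ is read before $z$. Mark the couple $(x,\bar x)$ in the left row and the couples $(y,\bar y)$ and $(\bar z,z)$ in the right row. List the part of the left row before $(x,\bar x)$, then the part of the right row before $(y,\bar y)$, then the four elements $x,y,\bar x,\bar y$, then the rest of the right row, and finally the rest of the left row. Every unmarked couple stays consecutive and becomes a block with quota $1$, which is automatically met. The marked elements appear in the order $x,y,\bar x,\bar y,\bar z,z$. Make $\{\bar x,\bar y,\bar z\}$ a block with quota $2$, and $\{x,y,z\}$ a block with quota $1$. The partition is non-crossing, and each of these two quotas says that $x+y+z=1$.
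\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:voters}]
Take a folded system. Let $x_j(e)\in[M]$ be the rank of $e$ in $<_j$. Let $B^j_0,\dots,B^j_{L_j}$ be the $j$-th partition, and let $Q^j_\ell$ be the total quota of its blocks after $B^j_\ell$.

Every $e\in E$ is a \emph{central} candidate, which we also denote by $e^{j,0}$ for each $j\in[3]$. If $e\in B^j_p$, we add \emph{copies} $e^{j,1},\dots,e^{j,p}$. For $j\in[3]$, $0\le\ell\le L_j$, and $y\in[M]$, the ballot $(j,\ell,y)$ consists of the existing candidates among
\[
\{e^{j,\ell}\mid x_j(e)\ge y\}\ \cup\ \{e^{j,\ell+1}\mid x_j(e)<y\}.
\]
The committee size is $k=M/2+\sum_{j,\ell}Q^j_\ell$.

The \emph{target} of ballot $(j,\ell,y)$ is the set of numbers $Q^j_\ell+|\{e\in S\mid x_j(e)\ge y\}|$, where $S$ ranges over the subsets of $B^j_\ell$ whose size is its quota. The threshold $y$ splits $B^j_\ell$ into two parts, one of which has at most one element. Hence a target consists of one integer or of two consecutive integers. A committee \emph{meets} the target if its number of members in the ballot belongs to it.

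\begin{claim}\label{cl:targets}
Some committee of size $k$ meets all targets if and only if the system has a solution.
\end{claim}
\begin{proof}[Proof of Claim]
The elements of a solution, together with all their copies, form such a committee.

Conversely, let $W$ meet all targets, and let $Z=W\cap E$. Suppose that $e^{j,\ell+1}$ exists, and put $y=x_j(e)$. Ballot $(j,\ell,y+1)$ arises from ballot $(j,\ell,y)$ by replacing $e^{j,\ell}$ with $e^{j,\ell+1}$; here $(j,\ell,M+1)$ means $(j,\ell+1,1)$. As the partition is non-crossing, $B^j_\ell$ lies entirely on one side of $e$. So the two ballots have the same one-element target, and $W$ contains both or neither of $e^{j,\ell}$ and $e^{j,\ell+1}$. Thus $W$ consists of $Z$ and its copies. The targets of the ballots $(j,\ell,1)$ now say that $Z$ contains the total quota of $B^j_\ell\cup\dots\cup B^j_{L_j}$ for every $\ell$. Taking differences shows that $Z$ is a solution.
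\end{proof}

\begin{claim}\label{cl:balance}
We can compute numbers $\lambda_v\in[1,3M^2]$ for the ballots $v$ such that, for every candidate, the numbers of the ballots containing it sum to $3M^2$.
\end{claim}
\begin{proof}[Proof of Claim]
Let $\pi(y)$ be the $<_3$-rank of the element with $<_1$-rank $y$. For $y\ge2$, put
\[
\lambda_{(1,\ell,y)}=M-\pi(y)+\pi(y-1),\qquad\lambda_{(2,\ell,y)}=M,\qquad\lambda_{(3,\ell,y)}=1 .
\]
From these ballots, the central candidate with $<_1$-rank $x$ receives
\[
\big(M(x-1)-\pi(x)+\pi(1)\big)+M(M-x)+\big(\pi(x)-1\big),
\]
which does not depend on $x$. A copy $e^{j,\ell}$ lies in exactly one ballot for each value of $y$, so the amount it receives depends only on $j$. All these amounts are less than $2M^2$. The remaining ballot $(j,\ell,1)$ consists exactly of the candidates of the form $e^{j,\ell}$. We use these ballots to raise every sum to $3M^2$, sharing the increase for the central candidates equally among the three ballots $(j,0,1)$.
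\end{proof}

Put $w_0=2$ and $\delta=\min_{0\le t\le k}(w_t-w_{t+1})$. Let $\sigma_v=(w_t+w_{t+1})/2$ if ballot $v$ has target $\{t\}$, and let $\sigma_v=w_t$ if it has target $\{t-1,t\}$. Then $\delta/2\le\sigma_v\le2$. The concave function $u\mapsto f(u)-\sigma_vu$ attains its maximum $\phi_v$ exactly on the target, and it is at most $\phi_v-\delta/2$ at every other nonnegative integer.

Give ballot $v$ multiplicity $\lambda_v/\sigma_v$. By Claim~\ref{cl:balance}, a committee with $u_v$ members in ballot $v$ has score
\[
3M^2k+\sum_v\frac{\lambda_v}{\sigma_v}\big(f(u_v)-\sigma_vu_v\big).
\]
This equals $\theta=3M^2k+\sum_v\lambda_v\phi_v/\sigma_v$ if all targets are met, and it is at most $\theta-\delta/4$ otherwise. As $1/\delta$ is polynomially bounded, Claim~\ref{cl:targets} and Lemma~\ref{lem:round} give a polynomial reduction. It remains to place the election in $X$.

For $e\in E$, let $s=x_3(e)$. Let the \emph{home arm} of $e$ be arm $1$ if $e$ is in the right half, and arm $2$ otherwise. Put $\reach_j(e)=2+4^{-s}$ on the home arm and $\reach_j(e)=2-3\cdot4^{-s}$ on the other two arms. By the conditions on the three orders, $\reach_j$ is strictly increasing along $<_j$ for every $j$. Place the voters with ballot $(j,\ell,x_j(e))$ on arm $j$ at depth $2\ell+\reach_j(e)$.

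Represent the central candidate $e$ by the ball $D(j_0,2,s)$, where $j_0$ is its home arm. By Lemma~\ref{lem:balls}(b), this ball contains exactly the voters with ballots $(j,0,y)$ and $y\le x_j(e)$, as required. The supporters of a copy are all the voters in a segment of one arm of length less than $2$, and all voters have depth greater than $1$. So Lemma~\ref{lem:balls}(a) provides a ball for each copy.

On a tripod, we instead place $e$ on its home arm at depth $\eta=(M+1-s)/M$. A ball of radius $2$ around it has $\reach_j(e)=2+\eta$ on the home arm and $\reach_j(e)=2-\eta$ on the others. These values lie in $[1,3]$ and increase along $<_j$ in steps of at least $1/M$. Place the voters with ballot $(j,\ell,x_j(e))$ on arm $j$ at depth $\Delta=\ell(4+\frac1{2M})+\reach_j(e)$. If $\ell\ge1$ and the copy $e^{j,\ell}$ exists, place it at depth $\Delta-2$. The ball of radius $2$ around this copy is the segment of depths $[\Delta-4,\Delta]$, which starts just after the voters with ballot $(j,\ell-1,x_j(e))$. Hence every voter approves exactly the candidates within distance $2$.
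\end{proof}

\section{Point Candidates and Rules with Infinitely Many Drops}\label{sec:candidates}

Our second reduction needs no quantitative assumption on the weights.

\begin{theorem}\label{thm:candidates}
Let $X$ contain a fork, and consider $w$-Thiele on $\AX$ with point candidates.
\begin{enumerate}
\item[(i)] If $w$ is polynomially decreasing, then the problem is NP-hard.
\item[(ii)] Assume ETH. If $w$ is not eventually constant, then the problem has no polynomial-time algorithm.
\item[(iii)] Assume ETH. There is a constant $\varepsilon>0$ such that, for all sufficiently large $t$ and all $w$ with $w_1>\dots>w_{t+1}$, the problem cannot be solved in time $O((n+m)^{\varepsilon t})$, even for $k\le t$.
\end{enumerate}
\end{theorem}

Ballots within one arm can express costs given by \emph{Monge} tables, that is, functions $P\colon[q]^2\to\mathbb Z$ with
\[
P(x,y)+P(x+1,y+1)\le P(x,y+1)+P(x+1,y).
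\]
Passing a value from one arm to another reverses it. A value that visits all three arms therefore returns reversed, and with this we can express arbitrary costs. The decomposition of Monge tables used below is standard \citep{BKR96}, and it is known from soft constraint satisfaction that adding a non-Monge cost to the Monge costs causes hardness \citep{CCJK04}. The difficulty here is that a ballot is only nonlinear at a drop of $w$, and the drops may be arbitrarily sparse.

\paragraph{Layouts.}
Fix $q\ge2$. A \emph{layout} has three lists of disjoint \emph{cells}. A cell is either a \emph{filler}, which is one candidate, or a \emph{variable}, which is a sequence of $q$ candidates. Thus each list also orders its candidates. The \emph{address} of a cell is its position in its list. The cells are partitioned into a sequence of \emph{rounds} that respects the order of each list. A round is either a single cell or a \emph{flip}, which consists of two variables from different lists. We allow two kinds of ballots:
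\begin{itemize}
\item a set of consecutive candidates of one list;
\item for a flip $\{U,V\}$ and $s\in[q-1]$, the set consisting of all candidates of earlier rounds, the first $s$ candidates of $U$, and the first $q-s$ candidates of $V$.
\end{itemize}

\begin{lemma}\label{lem:embed}
If $X$ contains a fork, then every matrix of allowed ballots belongs to $\AX$ with point candidates.
\end{lemma}
\begin{proof}
Suppose that there are $R$ rounds. Put $a=3R+1$ and $b_r=a+3r$ for $r\in[R]$. We place list $j$ on arm $j$. If round $r$ is a flip, choose one of its variables $V$ that lies on an arm $j\in\{1,2\}$, and place the $i$-th candidate of $V$ at depth $b_r+4^{i-q}$. For every cell of round $r$ that is not chosen in this way, place its $i$-th candidate at depth $b_r-3\cdot4^{-i}$.

Depths increase along each list and lie in $[a,2a]$, so Lemma~\ref{lem:balls}(a) gives the ballots of the first kind. By Lemma~\ref{lem:balls}(b), the balls $D(j,b_r,s)$ give those of the second kind.
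\end{proof}

Let $\tau$ be the smallest drop of $w$. The \emph{level} of a flip is one plus the number of cells in earlier rounds. A layout is \emph{valid} if the level of every flip is a drop and every variable is immediately preceded in its list by $\tau-1$ fillers. Two variables of the same list are \emph{linked} if their addresses differ by a drop.

We let $k$ be the number of cells. A committee is \emph{proper} if it contains one candidate from each cell. It then gives each variable $U$ a value $x(U)\in[q]$, namely the position of the chosen candidate within $U$.

\begin{lemma}\label{lem:penalty}
Consider a valid layout. Let $\Phi$ be a sum of terms of the following two forms:
\begin{itemize}
\item $P(x(U),x(V))$, where $U,V$ are linked and $P$ is a Monge table;
\item $H\,|x(U)+x(V)-q-1|$, where $\{U,V\}$ is a flip and $H$ is a positive integer.
\end{itemize}
We can construct a weighted election with allowed ballots and a number $\theta$ such that every proper committee has score $\theta-\Phi$, and every other committee can be improved by at least $1$. The number of ballots, their multiplicities, and the number of arithmetic operations are bounded by a fixed polynomial in $q$, $k$, the number and maximum absolute value of the terms, and $\max\{1/\delta_t\mid t\le k\text{ is a drop}\}$.
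\end{lemma}
\begin{proof}
Write $\equiv$ for equality up to a sum of functions that each depend on at most one variable. For $\alpha,\beta\in\{0,1\}$, we have
\begin{equation}\label{eq:drop}
f(t-1+\alpha+\beta)=f(t-1)+w_t(\alpha+\beta)-\delta_t\alpha\beta .
\end{equation}
Consider a term, and abbreviate $x=x(U)$ and $y=x(V)$.

Suppose first that $U$ and $V$ are linked. The Monge property is symmetric, so we may assume that $V$ comes $t$ places after $U$. Telescoping gives
\[
P(x,y)\equiv-\sum_{s,s'\in[q-1]}a_{ss'}\mathbf 1[x>s]\mathbf 1[y>s']\equiv\sum_{s,s'\in[q-1]}a_{ss'}\mathbf 1[x>s]\mathbf 1[y\le s'],
\]
where $a_{ss'}=P(s,s'+1)+P(s+1,s')-P(s,s')-P(s+1,s'+1)\ge0$. The ballot from candidate $s+1$ of $U$ to candidate $s'$ of $V$ contains $t-1+\mathbf 1[x>s]+\mathbf 1[y\le s']$ members of a proper committee. Add it with multiplicity $a_{ss'}/\delta_t$.

For a flip of level $t$, we use
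\[
|x+y-q-1|=\sum_{s=1}^{q-1}\big(\mathbf 1[x\le s]+\mathbf 1[y\le q-s]-1\big)^2\equiv2\sum_{s=1}^{q-1}\mathbf 1[x\le s]\mathbf 1[y\le q-s].
\]
The $s$-th ballot of the flip contains $t-1+\mathbf 1[x\le s]+\mathbf 1[y\le q-s]$ members of a proper committee. Add it with multiplicity $2H/\delta_t$.

By~\eqref{eq:drop}, proper committees now have score $-\Phi+\sum_Ug_U(x(U))$ for explicit functions $g_U$. For the $i$-th candidate of $U$, add a singleton ballot with multiplicity $\max g_U-g_U(i)$. The score of a proper committee becomes a constant minus $\Phi$.

Let $\mu$ be the total multiplicity so far, and put $Q=(\mu+1)/\delta_\tau$. For each variable, add a ballot of multiplicity $Q$ that consists of its candidates and the preceding $\tau-1$ fillers. For each filler, add a singleton ballot of multiplicity $\mu+Q+1$. These ballots contribute the same amount to all proper committees.

If a committee omits a filler, insert that filler and remove a candidate of some variable. This gains at least $\mu+Q+1$ and loses at most $\mu+Q$. If a committee contains all fillers but is not proper, then one variable has no member and another has at least two. Moving a member from the latter to the former gains at least $Q\delta_\tau-\mu=1$.
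\end{proof}

We next build the layout. An \emph{$h$-frame} is a valid layout with variables $U_i^1,\dots,U_i^6$ for $i\in[h]$, and variables $Y_{ij},Z_{ij}$ for $1\le i<j\le h$, such that
\begin{itemize}
\item $\{U_i^1,U_i^2\}$, $\{U_i^3,U_i^4\}$, and $\{U_i^5,U_i^6\}$ are the flips;
\item in each of the \emph{copy pairs} $(U_i^2,U_i^3)$, $(U_i^4,U_i^5)$, $(U_i^1,Y_{ij})$, and $(Y_{ij},Z_{ij})$, the two variables are linked or identical;
\item $Y_{ij}$ is linked to $U_j^1$, and $Z_{ij}$ is linked to $U_j^6$.
\end{itemize}

\begin{lemma}\label{lem:frame}
If $1,\dots,6h$ are drops, then there is an $h$-frame with $6h$ cells. If $w$ has infinitely many drops, then for every $h$ there is an $h$-frame whose addresses and rounds do not depend on $q$.
\end{lemma}
\begin{proof}
In both cases, the flips come in three phases: first $\{U_i^1,U_i^2\}$ for $i=1,\dots,h$, then the flips $\{U_i^3,U_i^4\}$, and then the flips $\{U_i^5,U_i^6\}$. List $1$ contains the variables $U^1,U^6,Y,Z$, list $2$ contains $U^2,U^3$, and list $3$ contains $U^4,U^5$. For the first statement, use no further cells and set $Y_{ij}=Z_{ij}=U_i^1$.

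For the second statement, choose drops $t_1=\tau,t_2,\dots,t_h$ with $t_{i+1}\ge3t_i$, and put $T=t_h$. For each flip, we prescribe how many cells of the three lists lie in earlier rounds:
\[
\begin{array}{c|ccc}
&\text{list }1&\text{list }2&\text{list }3\\\hline
\{U_i^1,U_i^2\}&t_i-1&t_i-1&a_i\\
\{U_i^3,U_i^4\}&b_i&T+t_i-1&a_h+t_i-1\\
\{U_i^5,U_i^6\}&L+t_i-1&c_i&a_h+T+t_i-1
\end{array}
\]
The parameters are chosen in the following order: integers $0\le a_1\le\dots\le a_h$, integers $T\le b_1\le\dots\le b_h$, a drop $L\ge\max(b_h,2T)$, and integers $2T\le c_1\le\dots\le c_h$. As the drops are unbounded, we can choose each $a_i$, $b_i$, and $c_i$ so that the level of its flip is a drop.

The table determines the addresses of the variables $U$. Put $Y_{ij}$ at address $t_i+t_j$ and $Z_{ij}$ at address $L+t_i+t_j$. Complete the lists with fillers to lengths $L+2T$, $c_h$, and $a_h+2T$. In every list, the number of cells used by the end of one flip is at most the number prescribed before the next flip. So all cells outside the flips can be inserted as single rounds.

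The numbers $t_i$ and $t_i+t_j$, for $i<j$, lie in $[\tau,2T]$ and differ pairwise by at least $\tau$. Hence the addresses of the variables of each list are at least $\tau$ and differ by at least $\tau$, so the layout is valid. The addresses in the four copy pairs differ by $T$, $T$, $t_j$, and $L$. Those of $Y_{ij}$ and $U_j^1$ differ by $t_i$, and so do those of $Z_{ij}$ and $U_j^6$. All these numbers are drops.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:candidates}]
We reduce from deciding whether a graph on the vertex set $[q]$ has a clique of size $h$. Let $\bad(x,y)=0$ if $x$ and $y$ are distinct and adjacent, and $\bad(x,y)=1$ otherwise. The tables
\[
|x-y|,\qquad P(x,y)=\bad(x,y)-2xy,\qquad P'(x,y)=2x(q+1-y)
\]
are Monge. Take an $h$-frame. Let $\Psi$ be the sum of $|x(U)+x(V)-q-1|$ over all flips and of $|x(U)-x(V)|$ over all copy pairs of distinct variables. Apply Lemma~\ref{lem:penalty} to
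\[
\Phi=(h^2q^2+1)\Psi+\sum_{i<j}\Big(P\big(x(Y_{ij}),x(U_j^1)\big)+P'\big(x(Z_{ij}),x(U_j^6)\big)\Big).
\]
The sum over $i<j$ is at least $-h^2q^2$, so $\Psi>0$ implies $\Phi\ge1$. Every choice of the values $x_i=x(U_i^1)$ extends uniquely to an assignment with $\Psi=0$. In this assignment, $x(Y_{ij})=x(Z_{ij})=x_i$, and the three flips give $x(U_j^6)=q+1-x_j$. The products cancel, and
\[
\Phi=\sum_{i<j}\bad(x_i,x_j).
\]
Thus $\Phi$ is a nonnegative integer, and it can vanish if and only if there is a clique of size $h$.

By Lemma~\ref{lem:penalty}, the maximum score is attained by a proper committee, and is therefore at most $\theta$. Every committee that is not proper then has score at most $\theta-1$. So Lemma~\ref{lem:round} applies with $g=1$, and the resulting election lies in the required domain by Lemma~\ref{lem:embed}.

For (i), use the frame with $6h$ cells. The reduction is then polynomial in $q$ and $h$.

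For (ii) and (iii), we use the following standard consequence of ETH \citep{CHKX06}. There is an $\varepsilon_0>0$ such that, for every sufficiently large fixed $h$, cliques of size $h$ cannot be detected in time $O(q^{\varepsilon_0h})$. Indeed, by splitting the $\nu$ vertices of a $3$-colouring instance into $h$ groups and listing the colourings of each group, we obtain an equivalent clique instance with $q\le h3^{\lceil\nu/h\rceil}$. ETH excludes time $O(2^{\varepsilon_1\nu})$ for $3$-colouring for some $\varepsilon_1>0$ \citep{IPZ01}.

For fixed $h$ and $w$, the frame and the relevant weights are constants. Our reduction then runs in time $O(q^c)$, where $c$ is independent of $h$ and $w$. Hence an algorithm for $w$-Thiele with running time $O((n+m)^a)$, where $a\ge1$, detects cliques of size $h$ in time $O(q^{ca})$. If $w$ is not eventually constant, then frames exist for all $h$, which proves (ii). For (iii), use the frame with $6h$ cells and $h=\lfloor t/6\rfloor$.
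\end{proof}

\section{Eventually Constant Rules are Easy on Trees}\label{sec:trees}

We now show that the condition in Theorem~\ref{thm:candidates}(ii) cannot be weakened. A matrix is \emph{totally balanced} if and only if its rows and columns can be ordered so that
\begin{equation}\label{eq:gamma}
i<i',\quad c<c',\quad A[i][c]=A[i][c']=A[i'][c]=1\quad\Longrightarrow\quad A[i'][c']=1,
\end{equation}
and such orders can be found in polynomial time \citep{HKS85,Lubiw87}. The next lemma is due to Tamir \citep{Tamir83}. We include a short proof.

\begin{lemma}\label{lem:tb}
If $X$ is a tree, then every $A\in\AX$ is totally balanced.
\end{lemma}
\begin{proof}
Fix a root $o$. For voters or candidates $a,b$, let $\ell(a,b)$ be twice the length of the common part of the paths from $o$ to $p_a$ and to $p_b$. Put $z_a=d(o,p_a)-r_a$. Then $A[i][c]=1$ if and only if $z_i+z_c\le\ell(i,c)$. Order both voters and candidates by nonincreasing $z$. The premise of~\eqref{eq:gamma} gives
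\[
\ell(i',c')\ge\min\{\ell(i',c),\ell(c,i),\ell(i,c')\}\ge z_{i'}+z_{c'}.\qedhere
\]
\end{proof}

Elections on trees include all LC elections. Indeed, by \citep[Theorem~7]{ALSV26}, an LC election is described by real intervals, where a voter approves the candidates whose intervals lie inside her own. Keep the voters as balls on a path. Replace each candidate interval $[x-a,x+a]$ by the end of a pendant edge of length $a$ attached at $x$, or by the point $x$ if $a=0$.

The case $t=1$ of the next theorem goes back to Broin and Lowe \citep{BL86}. The proof follows the decomposition of $\beta$-acyclic hypergraphs in \citep{BCM15,Capelli17}.

\begin{theorem}\label{thm:dp}
If $w_{t+1}=w_{t+2}=\cdots$, then $w$-Thiele can be solved in time $(m+1)^t\,\mathrm{poly}(n,m)$ on totally balanced matrices.
\end{theorem}
\begin{proof}
Write $f(u)=w_{t+1}u+g(\min\{u,t\})$. We account for the linear part by giving candidate $c$ a \emph{bonus} of $w_{t+1}|N_c|$. Order the matrix as in~\eqref{eq:gamma}. For $i\in[n]$ and $0\le c\le m$, consider the bipartite approval graph on the voters $[i]$ and the candidates $[c]$. Let $K(i,c)$ be the component containing voter $i$.

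\begin{claim}\label{cl:top}
If a voter of $K(i,c)$ approves a candidate $a_0>c$, then so does $i$.
\end{claim}
\begin{proof}[Proof of Claim]
Otherwise, take a shortest path $j_1,a_1,j_2,\dots,a_{r-1},j_r=i$ in $K(i,c)$ from a supporter of $a_0$ to $i$. Then $r\ge2$. By minimality, $j_{p+1}$ does not approve $a_{p-1}$, and $j_p$ does not approve $a_{p+1}$. By~\eqref{eq:gamma}, therefore, $a_p<a_{p-1}$ implies $j_{p+1}<j_p$, which in turn implies $a_{p+1}<a_p$. Since $a_1<a_0$, we obtain $i=j_r<j_1$, a contradiction.
\end{proof}

Let $S\subseteq C_i\setminus[c]$ with $|S|\le t$, and let $0\le\kappa\le k$. Define $F(i,c,S,\kappa)$ as the maximum of
\[
\operatorname{bonus}(W)+\sum_{\text{voters }j\text{ of }K(i,c)}g\big(\min\{|C_j\cap(W\cup S)|,t\}\big)
\]
over all sets $W$ of $\kappa$ candidates of $K(i,c)$, with $\max\emptyset=-\infty$. We compute these values in order of increasing $i+c$, using the first of the following cases that applies.
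\begin{enumerate}
\item If $K(i,c)$ consists of voter $i$ alone, the value is $g(|S|)$ for $\kappa=0$ and $-\infty$ otherwise.
\item If $|S|=t$, then voter $i$ contributes $g(t)$, and we delete her. Each remaining component is a single candidate or has the form $K(j,c)$, where $j<i$ is its largest voter. By Claim~\ref{cl:top}, the values of such a component are $F(j,c,S\cap C_j,\cdot)$.
\item If candidate $c$ is not in $K(i,c)$, the value is $F(i,c-1,S,\kappa)$.
\item Otherwise, try both $S'=S$ and $S'=S\cup\{c\}$. The second choice uses one seat and collects the bonus of $c$. Delete $c$. Each remaining component has the form $K(j,c-1)$, and by Claim~\ref{cl:top} its values are $F(j,c-1,S'\cap C_j,\cdot)$.
\end{enumerate}
In Cases 2 and 4, we divide the seats among the components by the usual knapsack recursion. A final such recursion over the components of the whole approval graph, with $S=\emptyset$, gives the optimum. There are at most $n(m+1)^{t+1}(k+1)$ table entries, and each takes polynomial time.
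\end{proof}

A tree that is not a path contains a tripod. Combining Theorem~\ref{thm:dp} with Lemma~\ref{lem:tb}, Proposition~\ref{prop:circle}, and Theorem~\ref{thm:candidates} gives the following.

\begin{corollary}
Assume ETH, and let $X$ be a tree. Then $w$-Thiele is solvable in polynomial time on $\AX$ if and only if $X$ is a path or $w$ is eventually constant. If $X$ is not a path, then the optimal exponent of the running time for $w=(1,\frac12,\dots,\frac1t,0,\dots)$ is $\Theta(t)$.
\end{corollary}

\section{Discussion}

Unless $\mathrm P=\mathrm{NP}$, the polynomial-time computability of PAV on interval elections extends to circles and to no further geodesic space. Under ETH, the same holds for every Thiele rule whose weights are not eventually constant. Tractable spatial domains on other geodesic spaces must therefore impose further restrictions, as LC does by keeping the voters on a path.

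Three questions remain. First, we obtain hardness for uniform matrices only when the space contains an isometric tripod. Does a fork suffice? Second, for point voters our lower bound requires polynomially decreasing weights. Does Theorem~\ref{thm:candidates}(ii) hold for point voters as well? Third, CC is easy on trees and hard in the Euclidean plane. It would be interesting to classify the geodesic spaces on which rules with eventually constant weights are tractable.

\end{document}
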